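# The curse of dimensionality for sequential imputation of monotone missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone missing data are usually imputed one wave at a time, and Little and An proposed making each step robust with a spline of the propensity score. We study how robust any sequential method can be. The variables are binary with an unrestricted joint distribution, dropout is at random with known probabilities, and the probability of completing the study is bounded away from zero. The completed data are asked to reproduce all pairwise product moments and the first four marginal moments; for binary imputations, these amount to the 2×2 tables. With $p$ variables and $n$ cases, weighting, or imputing all waves together, has maximum error $O(\sqrt{\log p/n})$. For a fixed number $T$ of follow-up waves and $b$ variables per wave, we show that the minimax error of sequential imputation is $\min\{1,\sqrt{b^{T-1}/n}\}$, up to logarithmic factors. If the number of waves may grow, $(\log n)^{3+o(1)}$ variables suffice to keep the worst-case bias of every sequential method bounded away from zero. The lower bounds hold even when dropout is completely at random.

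KEYWORDS: attrition, factored likelihood, minimax lower bound, propensity score, sequential regression, weighting

## 1. Introduction

Attrition from a panel study creates a monotone pattern of missing data. If dropout is ignorable, the likelihood factors into a regression of each wave on its predecessors (Anderson, 1957; Rubin, 1974). When these regressions have distinct parameters, with independent priors in a Bayesian analysis, each wave can be imputed without looking at the later ones.

The result depends on the regression models. For a single incomplete variable, Little and An (2003) reduce this dependence by including a spline of the response propensity, and their Theorem 1 gives conditions under which the imputed mean is doubly robust. They present the method as an answer to the curse of dimensionality, and in their Section 7 propose applying it block by block to monotone data. Zhang and Little (2009) extend the robustness property to conditional means, and Zhou, Elliott and Little (2019) develop a longitudinal version for treatment comparisons. We ask how far this program can go if the imputer knows the propensities exactly and the analyst wants the pairwise associations between variables.

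Let $Y=(Y_1,\dots,Y_p)$ be binary variables, divided into waves $0,1,\dots,T$. Their joint distribution, the *population*, is unrestricted. Write $H_t$ for the variables in waves $0,\dots,t$, and $D\in\{0,\dots,T\}$ for the last wave observed. We have $n\ge2$ independent cases. Dropout is missing at random (MAR), so that
$$\pi_t=\Pr(D\ge t\mid Y)$$
depends only on $H_{t-1}$. The functions $\pi_t$ are known, and our upper bounds assume $\pi_T\ge\gamma>0$. Our lower bounds use dropout that is missing completely at random (MCAR), meaning that $D$ is independent of $Y$.

An imputation method keeps the observed values and replaces the others by real numbers, giving records $\hat y_1,\dots,\hat y_n$. It is *sequential* if the values imputed in wave $t$ are a function of the observed values in waves $0,\dots,t$, the dropout times $D_1,\dots,D_n$, and a random seed. Such a method may use its earlier imputations and the propensities in any way, with unlimited computation. Block-by-block propensity spline prediction is an example, whether it imputes means or draws.

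Let $\mathcal M$ consist of the monomials $y_jy_l$ and $y_j^k$, $1\le k\le4$. On binary records these carry the same information as the 2×2 tables. The higher powers are included so that unrounded imputations are also covered. With $\mu(f)=Ef(Y)$ and $\hat\mu(f)=n^{-1}\sum_if(\hat y_i)$, define
$$\text{risk}=E\max_{f\in\mathcal M}|\hat\mu(f)-\mu(f)|,\qquad \text{bias}=\max_{f\in\mathcal M}|E\hat\mu(f)-\mu(f)|. \tag{1}$$
Both are taken as infinite if an imputed value has no finite fourth moment. The risk is at least the bias. An average over multiple imputations has the bias of one of them chosen at random, so the lower bounds also apply to multiple imputation.

Our findings are as follows.

(a) Weighting has risk $O(\sqrt{\log p/n})$, as does an imputation method that sees all waves at once (Section 2).

(b) Every sequential method can be forced to have bias of order $1/p$, using only $p=O(\log n\,(\log\log n)^2)$ variables in $O(\log n)$ waves. The construction is elementary (Sections 3 and 4). With $(\log n)^{3+o(1)}$ variables, the bias can be kept above a positive constant (Section 5).

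(c) For fixed $T\ge2$ and $b$ variables per wave, the minimax risk of sequential imputation is $\min\{1,\sqrt{b^{T-1}/n}\}$, up to powers of $\log(nb)$. Thus each further wave multiplies the necessary sample size by about $b$. The lower bound is in Section 5 and the upper bound in Section 6.

Section 7 gives extensions, and Section 8 discusses the scope of the results.

## 2. Weighting and imputation when all waves are available

We use Hoeffding's maximal inequality in the following form. If each of $X_1,\dots,X_N$ is an average of $n$ independent centered terms, and each term lies in an interval of length $2B$, then
$$E\max_k|X_k|\le B\sqrt{2\log(2N)/n}. \tag{2}$$

For a function $f$ of $H_t$, let $\bar\mu(f)$ be its sample mean before deletion, and let
$$\tilde\mu_t(f)=n^{-1}\sum_i 1\{D_i\ge t\}f(H_{it})/\pi_{it}$$
be the weighted estimate. Choose binary values for all missing entries so as to minimize $\max_{\mathcal M}|\hat\mu-\tilde\mu_T|$. This is a form of calibrated imputation (Beaumont, 2005), which we call *joint imputation*. The true values are among the candidates, so
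$$\max_{\mathcal M}|\hat\mu-\bar\mu|\le2\max_{\mathcal M}|\tilde\mu_T-\bar\mu|.$$
On binary records $\mathcal M$ has at most $p^2$ distinct members. By (2), both weighting and joint imputation satisfy
$$\text{risk}\le3\gamma^{-1}\sqrt{2\log(2p^2)/n}. \tag{3}$$

Applied one wave at a time, the same argument gives a sequential method with this accuracy for means and within-wave tables. Any obstacle must therefore involve associations between waves. This agrees with the positive results for prespecified means, such as those of Bang and Robins (2005) and Han and Ding (2026).

Earlier negative results have other causes. The curse of dimensionality in Robins and Ritov (1997) affects estimators that ignore known propensities. Hu, Peale and Reingold (2022) characterize the sample size needed to predict one binary outcome so that a class of statistics is reproduced. For a finite class, the logarithm of its size suffices, as in (3).

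The closest work is that of Ullman and Vadhan (2011). They use probabilistically checkable proofs to show that private synthetic data preserving two-way tables are hard to compute, under a cryptographic assumption. We borrow their idea of making two-way tables certify a computation, but our bounds concern sample size and need no computational assumption. We know of no earlier lower bound that separates sequential from joint imputation.

## 3. Why should the order matter?

A sequential method commits to a value before the later waves show which features of that value matter. In our populations, wave 1 holds a variable that is hard to predict. The later waves hold a verification of whether the prediction was right. An imputer who reports its errors truthfully distorts a mean, and one who conceals them distorts a product moment.

Throughout Sections 3–5, dropout follows any MCAR mechanism with $\Pr(D=0)=\alpha\in(0,1)$.

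### 3.1. A variable that is hard to predict

Let $\mathbb F$ be the field with $q=2^s$ elements. Its elements are written as strings of $s$ bits, and its operations can be computed by circuits with $O(s^2)$ gates.

For $m\ge1$ and $d\ge2$, draw a multilinear form $\theta$ on $(\mathbb F^d)^m$ by choosing its $d^m$ coefficients independently and uniformly. The form is drawn once and shared by all cases. For $u=(u_1,\dots,u_m)$, let $h(u)$ be the first bit of $\theta(u)$.

For each case, draw $U$ uniformly from a set $\mathcal U\subset(\mathbb F^d)^m$. Independently draw a bit $W$ with $\Pr(W=1)=(1-\varepsilon)/2$, where $0<\varepsilon\le1$, and put
$$V=h(U)\oplus W,$$
where $\oplus$ is addition modulo 2. We require an even integer $K\ge2$ such that the values of $\theta$ at any $K$ distinct points of $\mathcal U$ are independent and uniform, and
$$n\varepsilon^2\le K,\qquad |\mathcal U|\ge30K/\varepsilon^2,\qquad q\ge16m^2/(\alpha\varepsilon). \tag{4}$$

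**Lemma 1.** Let $\hat V$ be a bit computed from $U_1,\dots,U_n$, $V_2,\dots,V_n$ and independent randomization. Averaging over $\theta$,
$$\Pr\{\hat V\ne h(U_1)\}\ge1/2-\varepsilon/4 .$$

**Proof.** Put $Z=(U_i,V_i)_{i\ge2}$ and $g_Z(u)=E\{(-1)^{\hat V}\mid Z,U_1=u\}$, and let
$$X=|\mathcal U|^{-1}\sum_{u\in\mathcal U}g_Z(u)(-1)^{h(u)}.$$
The error probability is $(1-EX)/2$.

Let $E_0$ denote expectation when the $V_i$ are replaced by fair coins independent of everything else. The likelihood ratio of the actual law to this one is
$$\Lambda=\prod_{i\ge2}\{1+\varepsilon(-1)^{V_i+h(U_i)}\},$$
so $E_0\Lambda^2=(1+\varepsilon^2)^{n-1}\le e^K$.

Under $E_0$, given $Z$, the signs $(-1)^{h(u)}$ are uniform and $K$-wise independent. The $K$th moment of $X$ is therefore the same as for independent signs, and Khintchine's inequality gives $E_0X^K\le(K/|\mathcal U|)^{K/2}$. By the Jensen and Cauchy–Schwarz inequalities,
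$$EX\le(E|X|^{K/2})^{2/K}\le(E_0\Lambda^2\,E_0X^K)^{1/K}\le e\sqrt{K/|\mathcal U|}\le\varepsilon/2.\qquad\blacksquare$$

### 3.2. Checking the prediction in later waves

Evaluating $h(U)$ directly takes about $d^m$ operations. It can be verified with far fewer if the check is spread over several rounds. We use the sum-check method of Lund et al. (1992), in a tensor form close to that of Meir (2013).

A multilinear form in $(u_1,\dots,u_j)$ is said to have *order* $j$; a form of order 0 is a constant. For a form $\phi$ of order $j\ge1$, let $\phi^{[r]}$ be obtained by setting its last argument equal to the $r$th unit vector. Then
$$\phi=\sum_{r=1}^d u_{jr}\,\phi^{[r]} .$$

We build increasing lists of forms $\mathcal L_0,\dots,\mathcal L_R$, starting from $\mathcal L_0=(\theta^{[1]},\dots,\theta^{[d]})$. To *process order $j$* in round $t$:

1. Take the entries $\phi_1,\dots,\phi_N$ of order $j$ in $\mathcal L_{t-1}$.
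2. Draw fresh independent uniform coefficients $\lambda_1,\dots,\lambda_N\in\mathbb F$.
3. Put $\psi=\sum_k\lambda_k\phi_k$, which is zero if $N=0$, and append $\psi^{[1]},\dots,\psi^{[d]}$.

The *short check* has $R=m-1$ rounds and processes only order $m-t$ in round $t$. The *long check* has $R=2m$ rounds and processes every order $1,\dots,m-1$ in each round. In both, the number and orders of the entries are nonrandom. Write $\lambda$ for the collection of all coefficients. Like $\theta$, it is shared by all cases.

A *transcript* $\tau$ assigns an element of $\mathbb F$ to each entry of a list. The true transcript for $u$ assigns to each form its value at $u$. A transcript for $\mathcal L_R$ *passes* at $u$ if it is correct on all entries of order 0 and satisfies, for each processing step,
$$\sum_k\lambda_k\tau(\phi_k)=\sum_r u_{jr}\,\tau(\psi^{[r]}). \tag{5}$$
Its *reported bit* is the first bit of $\sum_ru_{mr}\tau(\theta^{[r]})$. The true transcript passes and reports $h(u)$.

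**Lemma 2.** Let $\tau$ be a random transcript for $\mathcal L_R$. For $0\le t<R$, let $\sigma_t$ be a random transcript for $\mathcal L_t$. Suppose that the coefficients of round $t+1$ are independent of the collection consisting of $\sigma_t$, $U$, $\theta$ and the earlier coefficients. Then, with probability at least $1-2m^2/q$, the following holds: if $\tau$ passes at $U$ and extends $\sigma_t$ for at least $m-1$ values of $t$, it reports $h(U)$.

**Proof.** Consider an order $j$ processed in round $t+1$, and the vector of errors of $\sigma_t$ on the entries of order $j$. The probability that this vector is nonzero but orthogonal to the fresh coefficients is at most $1/q$. There are at most $2m^2$ such events. Suppose that none occurs.

Let $\tau$ pass and extend $\sigma_t$ for $t=t_1<\dots<t_{m-1}$. If it reports the wrong bit, it has an error of order $m-1$ in $\mathcal L_0$, and hence in $\mathcal L_{t_1}$.

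Suppose it has an error of order $m-k\ge1$ in $\mathcal L_{t_k}$. That order is processed in round $t_k+1$; for the short check, this is because $t_k=k-1$. The left side of (5) then differs from its true value. So does the right side, and hence $\tau$ has an error of order $m-k-1$ in $\mathcal L_{t_k+1}$.

By induction $\tau$ has an error of order 0, which contradicts passing. When $m=1$, the initial error already has order 0. ∎

### 3.3. From checks to moments

A *penalty of weight $w$* is a function
$$\Pi(y)=\sum_k\rho_kL_k(y)^2,\qquad \rho_k\ge0,\quad \sum_k\rho_k=w,$$
where each $L_k$ is affine with integer coefficients. The absolute values of the coefficients of $L_k$, including the constant, must sum to at most 5.

A circuit of $S$ AND, XOR and NOT gates yields a penalty in a standard way. For a two-input gate with inputs $x,y$, introduce variables $z,z'$ and the affine function $x+y-2z-z'$. On binary values it vanishes exactly when $z=xy$ and $z'=x\oplus y$. For a NOT gate use $x+z-1$, and for the output $z$ use $z-1$.

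The sum of the squares is the *gate penalty*. It has weight $S+1$ and between $S$ and $2S$ auxiliary variables. If the circuit accepts its input, the correct gate values make the penalty zero. If it rejects, the penalty is at least 1 for all binary auxiliary values.

**Lemma 3.** Suppose that for each $(\theta,\lambda)$ we have a population and a penalty $\Pi$ of weight at most $w$ that vanishes on it. Suppose that wave 0 is a fixed one-to-one function of $U$, wave 1 is $V$ (possibly padded with zeros), and $W$ is a later variable.

Suppose also that, for every sequential method with binary imputations, each completed record satisfies
$$\Pi(\hat y_i)<1\ \Longrightarrow\ \hat W_i=\hat V_i\oplus h(U_i) \tag{6}$$
with probability at least $1-2m^2/q$, averaging over $(\theta,\lambda)$. Then every sequential method, binary or not, has bias at least
$$\frac{\alpha\varepsilon}{8(37+850w)}$$
in one of these populations.

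**Proof.** First suppose the imputations are binary. Given $D_i=0$, Lemma 1 applies to $\hat V_i$, because the method is sequential and the dropout times are independent of the data. Given $D_i\ge1$, we have $\hat V_i=V_i$, which differs from $h(U_i)$ with probability $(1-\varepsilon)/2$. Hence
$$\Pr\{\hat V_i\ne h(U_i)\}\ge(1-\varepsilon)/2+\alpha\varepsilon/4 .$$
The quantity $\hat W_i+\Pi(\hat y_i)$ is nonnegative, and when (6) holds it is at least $1\{\hat V_i\ne h(U_i)\}$. By the last condition in (4),
$$E\{\hat W_i+\Pi(\hat y_i)\}\ge(1-\varepsilon)/2+\alpha\varepsilon/8 . \tag{7}$$

Now take any sequential method. Let $y^\circ$ be $y$ with each coordinate rounded to the nearer of 0 and 1. The rounded method is sequential, so it satisfies (7).

Put $\omega(x)=x^2(1-x)^2$. Considering $x\le1/2$ and $x\ge1/2$ separately gives
$$(x-x^\circ)^2\le4\omega(x),\qquad x^\circ\le3x^2-2x^3+8\omega(x).$$
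If $c_{kj}$ is the coefficient of $y_j$ in $L_k$, the Cauchy–Schwarz inequality gives
$$L_k(y^\circ)^2\le2L_k(y)^2+40\sum_j|c_{kj}|\omega(y_j).$$
Therefore $W^\circ+\Pi(y^\circ)\le F(y)$, where
$$F(y)=3W^2-2W^3+8\omega(W)+\sum_k\rho_k\Big\{2L_k(y)^2+40\sum_j|c_{kj}|\omega(y_j)\Big\}.$$

In the population $F=W$, so $\mu(F)=(1-\varepsilon)/2$. By (7), there is a value of $(\theta,\lambda)$ for which $E\hat\mu(F)-\mu(F)\ge\alpha\varepsilon/8$. Apart from a constant, $F$ is a combination of members of $\mathcal M$ whose absolute coefficients sum to at most $37+850w$. One of those members has the stated bias. ∎

## 4. An elementary lower bound with many waves

Use the short check, put $T=m+1$, and lay out each record as follows.

- Wave 0 is $U$ and wave 1 is $V$.
- Wave 2 is the true transcript for $\mathcal L_0$.
- For $1\le t\le R$, wave $t+2$ holds the true values of the forms appended in round $t$.
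- The last wave also holds $W$ and the gate values of a circuit $\Gamma$.

The circuit $\Gamma$ accepts $(u,\tau,V,W)$ exactly when $\tau$ passes at $u$ and its reported bit is $V\oplus W$. The coefficients $\lambda$ and the forms of order 0 are built into $\Gamma$ as constants, so it needs only $O(mds^2)$ gates. Here and below we pad with zeros so that the wave sizes do not depend on $(\theta,\lambda)$.

**Theorem 1.** Let $0<\alpha<1$. There are constants $c,C>0$, depending only on $\alpha$, such that for every $n\ge16$ there is a division of
$$p\le C\log n\,(\log\log n)^2$$
binary variables into at most $C\log n$ waves with the following property. Under any MCAR mechanism with $\Pr(D=0)=\alpha$, every sequential method has bias at least $c/p$ in some population.

**Proof.** Take $d=2$, $\varepsilon=1$, $K=2n$ and $m=\lceil\log_2(60n)\rceil$. Let $q$ be the least power of 2 that is at least $16m^2/\alpha$. Let $\mathcal U$ consist of the $2^m$ tuples of unit vectors. The values of $\theta$ on $\mathcal U$ are its coefficients, so the requirements of Section 3.1 hold.

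The layout has $O(m\log^2m)$ variables. Let $\Pi$ be the gate penalty of $\Gamma$, which vanishes on the population and has weight at most $p+1$.

For a binary completed record, let $\sigma_t$ be the transcript held in waves $2,\dots,t+2$, and let $\tau$ be the whole transcript. For $t<R$, the data through wave $t+2$ do not involve the coefficients of round $t+1$. A sequential method therefore meets the independence condition of Lemma 2.

The transcript $\tau$ extends every $\sigma_t$, and $\Pi<1$ implies that $\Gamma$ accepts. Lemma 2 now gives (6), and Lemma 3 completes the proof. ∎

Consequently, a sequential method needs a sample size at least exponential in $p/\log^2p$ to guarantee bias below a small multiple of $1/p$ for every division into waves. By (3), joint imputation needs only $O(p^2\log p)$ cases.

The propensities in this example are known constants, so all regressions on them are constant too. The conditions corresponding to (b1) and (b2) in Little and An's Theorem 1 thus hold at every wave.

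## 5. Sharper lower bounds with encoded waves

The factor $1/p$ arises because an imputer can falsify a single gate. To remove it, we encode the waves so that an incorrect record violates many constraints. Two published results are needed.

*Codes (Spielman, 1996).* There is an absolute $\delta>0$ such that, for every $\ell$, some map $\mathrm{enc}:\{0,1\}^\ell\to\{0,1\}^L$ has $L=O(\ell)$, is computed by $O(\ell)$ gates, and sends distinct messages to words differing in at least $\delta L$ places. By prefixing the message, we may assume that it is part of its encoding. Let $\mathrm{dec}(B)$ be the message of a codeword nearest to $B$.

*Assignment testers (Dinur, 2007, Sections 8–9, building on Ben-Sasson and Sudan, 2008).* There is an absolute constant $a_0$ with the following property. For a satisfiable circuit of size $S\ge2$, counting inputs, there are $O(S\log^{a_0}S)$ auxiliary bits and constraints, each constraint involving at most $a_0$ input or auxiliary bits, such that:

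- every accepted input has an extension satisfying all constraints;
- if an input differs from every accepted input in at least a fraction $\eta$ of its places, every extension violates at least a fraction $\eta/a_0$ of the constraints.

**Lemma 4.** There is an absolute constant $w_0$ with the following property. Let $\Gamma(x,x',V,W)$ be a satisfiable circuit of size $S$, counting inputs, on two strings of length $\ell$ and two bits. There is a penalty $\Pi(B,B',V,W,z)$ of weight at most $w_0$, with $O(S\log^{a_0}S)$ auxiliary variables $z$, such that:

(i) if $\Gamma$ accepts $(x,x',V,W)$, then $\Pi(\mathrm{enc}\,x,\mathrm{enc}\,x',V,W,z)=0$ for some binary $z$;

(ii) if $\Gamma$ rejects $(\mathrm{dec}\,B,\mathrm{dec}\,B',V,W)$, then $\Pi(B,B',V,W,z)\ge1$ for every binary $z$.

**Proof.** Build a circuit of size $O(S)$ on four blocks of length $L$. It accepts when the first two blocks are codewords, the last two are constant, and $\Gamma$ accepts the two messages and the two constant bits.

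In case (ii), consider the input formed from $B$, $B'$, and $L$ copies each of $V$ and $W$. Any accepted input has a different message or a different constant bit in some block. It therefore differs from this input in at least $\delta L/2$ places, a fraction $\delta/8$ of the total. At least a fraction $\delta/(8a_0)$ of the tester's constraints must then fail.

Each constraint is computed by a circuit of bounded size. Give it its own gate variables and gate penalty, and let $\Pi$ be $8a_0/\delta$ times the average of these penalties. This has bounded weight and satisfies (i) and (ii). ∎

Now take either check and put $T=R+2$. Choose $\ell$ large enough to hold $U$ or a full transcript, padding shorter messages with zeros. The *encoded layout* is:

- wave 0 is $\mathrm{enc}\,U$ and wave 1 is $V$;
- for $0\le t\le R$, wave $t+2$ holds $B_t$, the encoding of the entire true transcript for $\mathcal L_t$;
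- the last wave also holds $W$ and the auxiliary variables below.

Apply Lemma 4 to the circuit $\Gamma$ of Section 4, formed for the chosen check, with blocks $\mathrm{enc}\,U$ and $B_R$. Call the resulting penalty $\Pi_*$. For $t<R$, apply the lemma to blocks $B_t$ and $B_R$, with the circuit that tests whether the second transcript extends the first. Call this penalty $\Pi_t$. Each penalty has its own auxiliary variables, set in the population to make it zero. Put
$$\Pi=\Pi_*+\frac1{R-m+2}\sum_{t=0}^{R-1}\Pi_t . \tag{8}$$
Its weight is at most $mw_0$ for the short check and $3w_0$ for the long check. Repeating the transcript, and using a check that survives some inconsistent rounds, are ideas adapted from the debate systems of Condon et al. (1997).

**Theorem 2.** Let dropout be MCAR with $\Pr(D=0)=\alpha\in(0,1)$. There is an absolute constant $a$ for which the following hold.

(a) Fix $T\ge2$. There are $c,C>0$, depending only on $T$ and $\alpha$, with this property. If every wave has $b$ binary variables and $b\ge C\log^a(nb)$, then every sequential method has, in some population,
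$$\text{bias}\ge c\min\left\{1,\ \frac1{\sqrt n}\left(\frac b{\log^a(nb)}\right)^{(T-1)/2}\right\}.$$

(b) There are $c,C>0$, depending only on $\alpha$, with this property. For every $n\ge16$, there is a division of $p\le C(\log n)^3(\log\log n)^a$ binary variables into at most $C\log n$ waves such that every sequential method has bias at least $c$ in some population.

**Proof.** We first verify (6) for the encoded layout. For a binary completed record, let $\sigma_t$ and $\tau$ be the transcripts decoded from $B_t$ and $B_R$, ignoring padding. For $t<R$, the data through wave $t+2$ do not involve the coefficients of round $t+1$, so Lemma 2 applies.

If $\Pi<1$, then $\Pi_*<1$, so $\Gamma$ accepts $(U,\tau,\hat V,\hat W)$. Also, at most $R-m+1$ of the $\Pi_t$ are 1 or more, so $\tau$ extends at least $m-1$ of the $\sigma_t$. This gives (6) with the required probability. It remains to choose parameters for Lemma 3. Put $a=a_0+2$.

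For (a), use the short check with $m=T-1$, and let $2\le d\le b$. Let $K$ be the largest even integer not exceeding $\min(d^m,n)$, and put $\varepsilon=\sqrt{K/n}$. Let $q$ be the least power of 2 that is at least $30nm^2/\alpha$. Take $\mathcal U=\{u(x):x\in\mathbb F\}$, where
$$u_{jr}(x)=x^{(r-1)d^{j-1}},\qquad 1\le j\le m,\quad1\le r\le d .$$
Then $\theta(u(x))$ is a uniformly random polynomial in $x$ of degree less than $d^m$, so any $K$ of its values are independent and uniform. Since $|\mathcal U|=q$ and $\varepsilon\ge1/n$, condition (4) holds.

Here $s=O(\log n)$, and there are $m$ circuits of size $O(ds^2)$, with constants depending on $T$ and $\alpha$. The whole layout therefore has at most $C'd\log^a(nb)$ variables, for a sufficiently large $C'$. Choose
$$d=\lfloor b/\{C'\log^a(nb)\}\rfloor,\qquad C=2C'.$$
Then $d\ge2$, and each wave can be padded to $b$ variables. Since $K\ge\min(d^m,n)/2$ and the weight is at most $mw_0$, Lemma 3 gives (a).

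For (b), use the long check with the values of $d,\varepsilon,K,m,q$ and $\mathcal U$ from Theorem 1. There are $O(m)$ blocks and $O(m)$ extension circuits, each of size $O(m^2s)$. The circuit $\Gamma$ checks $O(m^2)$ equations with $O(m)$ terms each, and so has size $O(m^3s^2)$.

Since $s=O(\log m)$, the layout has $O(m^3\log^am)$ variables, and $T=2m+2$. Lemma 3, with $\varepsilon=1$ and $w=3w_0$, gives (b). ∎

## 6. A sequential method that attains the bound

The lower bounds suggest a remedy. At each wave, the imputer should calibrate on all functions of the history that later waves could make relevant. We find these by a backward recursion, similar in spirit to the relaxations of Rakhlin, Shamir and Sridharan (2012).

For a function $f$ of $H_t$, let $f^-$ be the function of $H_{t-1}$ obtained by minimizing $f$ over the binary values of wave $t$. Define
$$\mathcal G_T=\{\pm y_jy_l:1\le j\le l\le p\},\qquad \mathcal F_t=\text{convex hull of }\mathcal G_t,\qquad \mathcal G_{t-1}=\{f^-:f\in\mathcal F_t\}. \tag{9}$$
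These are compact sets of functions on finite domains, bounded by 1 in absolute value.

The method maintains a distribution $\nu_{it}$ for the history of case $i$. If $D_i\ge t$, this is the point mass at the observed history. Otherwise it may be any distribution of $H_t$ whose margin on $H_{t-1}$ is $\nu_{i,t-1}$. Write $\nu_t=n^{-1}\sum_i\nu_{it}$.

At wave $t$, choose these extensions to minimize
$$\max_{f\in\mathcal F_t}\{\nu_t(f)-\tilde\mu_t(f)\}. \tag{10}$$
Then impute wave $t$ by drawing from $\nu_{it}$, conditionally on the history completed so far, independently across cases. This method is sequential, and its imputations are binary.

Its analysis requires a bound on the size of the classes in (9). Say that a class has *entropy bound* $(A,\beta)$, with $A\ge1$ and $\beta\ge0$, if for every integer $k\ge0$ it has a $2^{-k}$-net in the supremum norm of log cardinality at most $A(k+1)^\beta4^k$. The net need not lie in the class. The next lemma combines chaining with Maurey's sampling argument, a technique used for convex hulls by Carl, Kyrezi and Pajor (1999).

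**Lemma 5.** Let $\mathcal G$ consist of functions bounded by 1 on at most $2^p$ points, with entropy bound $(A,\beta)$. Its convex hull has entropy bound $(288\cdot2^\beta pA,\ \beta+3)$.

**Proof.** Fix $k$ and put $J=k+1$. For $g\in\mathcal G$, let $g_j$ be its approximation in the $j$th net, with $g_0=0$. Then
$$g=\sum_{j=1}^J(g_j-g_{j-1})+(g-g_J). \tag{11}$$
The last term has norm at most $2^{-J}$. The $j$th increment has norm at most $3\cdot2^{-j}$, and ranges over a set of log cardinality at most $2A(J+1)^\beta4^j$.

Consider a convex combination of members of $\mathcal G$. For each $j$, sample $M_j=36pJ^24^{J-j}$ increments independently according to its weights. By (2), their average has expected supremum distance at most
$$6\cdot2^{-j}\sqrt{p/M_j}=2^{-J}/J$$
from the mean increment. Some sample achieves this bound.

Summing over $j$ approximates the convex combination within $2^{-k}$. The logarithm of the number of possible approximations is at most
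$$\sum_{j=1}^J2M_jA(J+1)^\beta4^j\le288\cdot2^\beta pA(k+1)^{\beta+3}4^k.\qquad\blacksquare$$

**Theorem 3.** Suppose the variables are binary and dropout is MAR, with known propensities and $\pi_T\ge\gamma$. In every population, the sequential method (10) satisfies
$$\text{risk}\le\frac{C_T}\gamma(\log n)^{(3T-1)/2}\sqrt{\frac{p^{T-1}\log p}n}
\qquad\text{and}\qquad
\text{risk}\le\frac{CT}\gamma\sqrt{\frac{2^p}n},$$
where $C_T$ depends only on $T$ and $C$ is absolute.

**Proof.** Put
$$e_t=\max_{f\in\mathcal F_t}(\nu_t-\bar\mu)(f),\qquad \Delta_t=\max_{f\in\mathcal F_t}|\tilde\mu_t(f)-\bar\mu(f)| .$$
Let $e_t^*$ be the least value of $e_t$ over the extensions available at wave $t$. The criterion (10) differs from $e_t$ by at most $\Delta_t$, so $e_t\le e_t^*+2\Delta_t$. At wave 1 the true values are an available extension, so $e_1^*\le0$.

For $t\ge2$, the extensions form a compact convex set, and the minimax theorem lets us fix $f\in\mathcal F_t$ first. The best extension for that $f$ minimizes it over wave $t$ for each missing case. Thus
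$$\begin{aligned}
e_t^*&=\max_{f\in\mathcal F_t}\frac1n\sum_{i:D_i<t}\{\nu_{i,t-1}(f^-)-f(H_{it})\}\\
&\le\max_{f\in\mathcal F_t}\frac1n\sum_{i:D_i<t}\{\nu_{i,t-1}(f^-)-f^-(H_{i,t-1})\}\ \le\ e_{t-1}.
\end{aligned}$$
The last step uses $f^-\in\mathcal F_{t-1}$ and the fact that cases with $D_i\ge t$ would contribute zero to the sum. Hence $e_T\le2\sum_{t=1}^T\Delta_t$.

Since $\mathcal F_T$ is symmetric, $e_T=\max_{\mathcal M}|\nu_T-\bar\mu|$. Given the data, the completed records are independent with distributions $\nu_{iT}$. Applying (2) to $\hat\mu-\nu_T$ and to $\bar\mu-\mu$ gives
$$\text{risk}\le2\sum_{t=1}^TE\Delta_t+\sqrt{2\log(2p^2)/n}. \tag{12}$$

It remains to bound $E\Delta_t$. The class $\mathcal G_T$ has entropy bound $(\log(2p^2),0)$, and the map $f\mapsto f^-$ does not increase supremum distances. By Lemma 5, $\mathcal G_t$ has entropy bound $(A_t,\beta_t)$ with
$$A_t\le C_T\,p^{T-t}\log p,\qquad\beta_t=3(T-t).$$
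By linearity,
$$\Delta_t=\max_{g\in\mathcal G_t}\Big|\frac1n\sum_i\xi_i\,g(H_{it})\Big|,\qquad \xi_i=\frac{1\{D_i\ge t\}}{\pi_{it}}-1 .$$
Given the complete values of $Y$, the $\xi_i$ are independent, centered and bounded by $1/\gamma$. Use (11) with $J=\lceil\log_2n\rceil$, and apply (2) to each set of increments. This gives
$$E\Delta_t\le C\gamma^{-1}(J+1)^{1+\beta_t/2}\sqrt{A_t/n},$$
and (12) yields the first bound.

For the second, sum over the at most $2^p$ possible histories $x$:
$$E\Delta_t\le\sum_xE\Big|\frac1n\sum_i\xi_i1\{H_{it}=x\}\Big|\le\frac1\gamma\sum_x\sqrt{\frac{\Pr(H_t=x)}n}\le\frac1\gamma\sqrt{\frac{2^p}n}.$$
Substitution in (12) completes the proof. ∎

**Corollary.** Fix $T\ge2$ and $0<\gamma<1$, and let every wave have $b\ge2$ binary variables. Let $\mathcal R$ be the minimax risk of sequential imputation over all populations and all known MAR mechanisms with $\pi_T\ge\gamma$. There are $c,C>0$, depending only on $T$ and $\gamma$, such that
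$$\frac c{\log^C(nb)}\ \le\ \frac{\mathcal R}{\min\{1,\sqrt{b^{T-1}/n}\}}\ \le\ C\log^C(nb).$$

**Proof.** The upper bound follows from Theorem 3 with $p=(T+1)b$, since binary imputations have risk at most 1. The lower bound follows from Theorem 2(a) with $\alpha=1-\gamma$ and $\Pr(D=T)=\gamma$. If $b$ is too small for that theorem, it is bounded by a constant times a power of $\log(nb)$. The usual lower bound of order $n^{-1/2}$ for a Bernoulli mean then suffices. ∎

Table 1 collects the comparisons.

**Table 1. Worst-case risk, with known propensities and fixed $\gamma\in(0,1)$.**

| Design | Weighting or joint imputation | Best sequential imputation |
|---|---|---|
| Fixed $T\ge2$, $b$ variables per wave | $O(\sqrt{\log b/n})$ | $\min\{1,\sqrt{b^{T-1}/n}\}$, up to logarithms |
| Theorem 1, $p=(\log n)^{1+o(1)}$ | $O(\sqrt{\log\log n/n})$ | at least $(\log n)^{-1-o(1)}$ |
| Theorem 2(b), $p=(\log n)^{3+o(1)}$ | $O(\sqrt{\log\log n/n})$ | at least a positive constant |

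## 7. Extensions to other methods and analyses

*Predicted probabilities.* Suppose all imputations lie in $[0,1]$. Replacing each by an independent Bernoulli draw preserves the expected means and the expected products of distinct variables. Theorems 1 and 2 therefore hold for these statistics alone.

*Looking ahead.* Suppose the imputer may see $k$ waves beyond the one being imputed. Inserting $k$ constant waves between consecutive follow-up waves of our layout removes that advantage. Theorem 2(a) then holds with $T-1$ replaced by $\lfloor(T-1)/(k+1)\rfloor$, provided this is at least 1.

*Larger tables.* The class $\mathcal G_T$ can be replaced by any $N$ statistics bounded by 1, together with their negatives. The first bound of Theorem 3 then holds with $\log(2N)$ in place of $\log p$. The Corollary therefore also holds for all tables of any fixed order of two or more.

*Estimated propensities.* Using estimates $\hat\pi_{it}$ in (10) increases $\Delta_t$ by at most $n^{-1}\sum_i1\{D_i\ge t\}\,|\hat\pi_{it}^{-1}-\pi_{it}^{-1}|$. The rest of the proof of Theorem 3 is unchanged.

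## 8. Conclusions

Known propensities remove the curse of dimensionality for weighted estimates of two-way tables, and for imputations calibrated on all waves together. They cannot do so for imputations made one wave at a time. This limit applies to every factored model whose regressions are fitted separately, however flexible they are and however the propensity enters them. An imputation method that escapes it must let later waves influence the values imputed for earlier ones.

These are worst-case results. The populations are artificial and change with $n$, and we make no claim about the size of the bias in a typical panel. The results do not conflict with Little and An's theorem for a single mean. The methods of Sections 2 and 6 show what is statistically possible, and we have not shown that they can be computed efficiently.

Three questions remain open. The logarithmic factors in the Corollary are not determined. The least number of variables that forces a constant risk lies between orders $\log n$ and $(\log n)^{3+o(1)}$, by Theorems 3 and 2(b). Finally, for imputations outside $[0,1]$ our lower bounds use third and fourth marginal moments, so they do not settle the case in which only means and covariances are wanted.

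## References

Anderson, T.W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association*, 52, 200-203.

Bang, H. and Robins, J.M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*, 61, 962-972.

Beaumont, J.-F. (2005). Calibrated imputation in surveys under a quasi-model-assisted approach. *Journal of the Royal Statistical Society B*, 67, 445-458.

Ben-Sasson, E. and Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38, 551-607.

Carl, B., Kyrezi, I. and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60, 871-896.

Condon, A., Feigenbaum, J., Lund, C. and Shor, P. (1997). Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26, 369-400.

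Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, 54, Article 12.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hu, L., Peale, C. and Reingold, O. (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536.

Little, R. and An, H. (2003). Robust likelihood-based analysis of multivariate data with missing values. University of Michigan Department of Biostatistics Working Paper 5. Published in *Statistica Sinica* (2004), 14, 949-968.

Lund, C., Fortnow, L., Karloff, H. and Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM*, 39, 859-868.

Meir, O. (2013). IP = PSPACE using error-correcting codes. *SIAM Journal on Computing*, 42, 380-403.

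Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Relax and randomize: from value to algorithms. *Advances in Neural Information Processing Systems*, 25.

Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285-319.

Rubin, D.B. (1974). Characterizing the estimation of parameters in incomplete-data problems. *Journal of the American Statistical Association*, 69, 467-474.

Spielman, D.A. (1996). Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42, 1723-1731.

Ullman, J. and Vadhan, S. (2011). PCPs and the hardness of generating private synthetic data. *Theory of Cryptography Conference*, 400-416.

Zhang, G. and Little, R. (2009). Extensions of the penalized spline of propensity prediction method of imputation. *Biometrics*, 65, 911-918.

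Zhou, T., Elliott, M.R. and Little, R.J.A. (2019). Penalized spline of propensity methods for treatment comparison. *Journal of the American Statistical Association*, 114, 1-19.
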